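\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\on}{\mathrm{on}}

\title{Decentralized Observation of Discrete-Event Systems:\\ A Dichotomy for Finite Fusion Rules on Each Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix the nonempty sets of events that $n$ agents observe, and a rule for fusing their finitely many possible decisions. We prove that the resulting observation problem for regular languages is either decidable in polynomial time or undecidable. It is decidable exactly when finite-state observers suffice for every solvable instance. An explicit test tells which case holds, using only the rule and the inclusions among the observed alphabets.
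\end{abstract}

\section{Introduction}

The designer of a decentralized monitor makes two choices: which events each agent sees, and how the agents' decisions are combined. Tripakis and Rudie~\cite{TR} studied the rule {\em at least one can tell} (OCT). They showed that the existence of correct observers is decidable for this rule, and that finite memory suffices. For the exclusive-or of two bits, Yin~\cite{Yin} showed that the problem is undecidable. The rule alone does not settle the matter, however. Exclusive-or is easy if one agent sees everything that the other sees.

In this paper we classify the two choices together. We introduce a finite condition, called {\em blending}, on a finite fusion rule and a family of nonempty observed alphabets. When it holds, all the good properties of OCT are present: counterexamples have finitely many shapes, they can be detected in polynomial time, and finite-state observers suffice. When it fails, the problem is undecidable on those very alphabets, with or without a finite-memory requirement. For example, majority voting among three agents with distinct alphabets is decidable exactly when one alphabet contains the other two or is contained in both.

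The closest earlier result is the dichotomy of Cuvelier and Morvan~\cite{CM} for homomorphisms from automatic structures to a fixed finite structure. It is the counterpart of the case in which every agent has private events to spare. We treat arbitrary nesting and overlap, including agents with no private event and agents that see a single event.

\section{Background}

\subsection{Preliminaries}

An {\em architecture} consists of a finite alphabet $\Sigma$ and nonempty subalphabets $\Sigma_1,\dots,\Sigma_n$. The projection $P_i:\Sigma^*\to\Sigma_i^*$ erases the letters outside $\Sigma_i$. A {\em fusion rule} is a partial function
$$F:D_1\times\cdots\times D_n\to\{\text{good},\text{bad}\},$$
where the decision sets $D_i$ are finite and nonempty. An {\em instance} is a pair of regular languages $K\subseteq L\subseteq\Sigma^*$, given by DFAs. The words of $K$ are labeled good and those of $L-K$ are labeled bad.

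\begin{definition}[Solvability]
An instance is {\em solvable} if there are total functions $f_i:\Sigma_i^*\to D_i$ such that, for every $\rho\in L$, the value $F(f_1(P_1(\rho)),\dots,f_n(P_n(\rho)))$ is defined and is the label of $\rho$. It is {\em finite-state solvable} if the $f_i$ can be chosen with all sets $f_i^{-1}(d)$ regular.
\end{definition}

For OCT, $D_i=\{Y,N,U\}$. The rule says good if there is a $Y$ and no $N$, says bad if there is an $N$ and no $Y$, and is undefined otherwise.

Agents with the same alphabet can be merged into one agent that issues a tuple of decisions. We therefore assume that the $\Sigma_i$ are distinct. We write $i\preceq j$ if $\Sigma_i\subseteq\Sigma_j$, and call this partial order the {\em information order}.

\subsection{Previous work: observation problems as homomorphism problems}

Ritsuka and Rudie~\cite{RR} express solvability as the existence of a graph morphism. We use a version of their formulation that records the information order.

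A {\em frame} is a set of {\em worlds}, each labeled good or bad, with equivalence relations $\sim_1,\dots,\sim_n$ such that $w\sim_jw'$ implies $w\sim_iw'$ whenever $i\preceq j$. Every subset of a frame is a subframe. We write $[w]_j$ for the $j$-class of $w$, and $[Y]_j=\{[w]_j:w\in Y\}$. Classes of different agents are regarded as distinct. A {\em homomorphism} is a map that preserves the labels and all relations $\sim_j$.

A frame is {\em solvable} if one can assign a decision in $D_i$ to each $i$-class so that $F$ returns the label of every world. An instance is a frame with set of worlds $L$, where $\sim_i$ is equality of $P_i$-projections, and the two notions of solvability agree. By compactness, a frame is solvable iff all its finite subframes are.

The {\em decision frame} has as worlds the tuples in the domain of $F$, labeled by $F$, with
$$b\sim_jb'\iff b_i=b'_i\text{ for all }i\preceq j.$$
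A frame is solvable iff it has a homomorphism to the decision frame. Throughout, $B$ denotes the {\em core}: a smallest subframe of the decision frame to which the decision frame has a homomorphism. It is unique up to isomorphism, and it has three properties that we use.
\begin{itemize}
\item A frame is solvable iff it has a homomorphism to $B$.
\item Every homomorphism from $B$ to itself is an automorphism.
\item Two worlds of $B$ that are related by every $\sim_j$ are equal.
\end{itemize}

A {\em pattern} is a finite tree whose nodes are labeled good or bad and whose edges are labeled by agents. It {\em occurs} in a frame if its nodes can be mapped to worlds with the same labels, not necessarily injectively, so that the ends of each $i$-edge go to $\sim_i$-related worlds. A rooted pattern occurs {\em at} the image of its root. A pattern is itself a frame: put $u\sim_jv$ if every edge between $u$ and $v$ has a label $\succeq j$. Its occurrences are then exactly its homomorphisms. Lemma~1 of~\cite{TR} says that OCT fails iff one of two stars occurs.

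A {\em simulation} from a frame $A$ to a frame $A'$ assigns to each $w\in A$ a nonempty set $X(w)\subseteq A'$ of worlds with the label of $w$, so that
$$w\sim_jw'\ \Rightarrow\ [X(w)]_j=[X(w')]_j.$$
Homomorphisms are the single-valued simulations, and a union of simulations is a simulation. The next lemma is the usual link between arc consistency and trees~\cite{FV}.

\begin{lemma}\label{lem_pat}
For finite frames $A,A'$, there is a simulation from $A$ to $A'$ iff every pattern that occurs in $A$ occurs in $A'$.
\end{lemma}
\begin{proof}
A simulation transfers an occurrence node by node, starting from any root. Conversely, let $X(w)$ be the set of worlds of $A'$ at which all the rooted patterns occurring at $w$ occur. Gluing finitely many patterns at their roots gives one pattern $T_w$ that occurs at $w$ and, in $A'$, exactly at the worlds of $X(w)$. Hence $X(w)\neq\emptyset$. Let $w\sim_jw'$ and $c\in X(w)$. A root with the label of $w$, joined to $T_{w'}$ by a $j$-edge, occurs at $w$ and hence at $c$. So $[c]_j\in[X(w')]_j$.
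\end{proof}

\section{Rules and Architectures: {\em Blending}}

\subsection{The blending condition}

Let $B^2$ be the frame of pairs $p=(b,b')$ of equally labeled worlds of $B$, with componentwise relations. Let $\Min(p)$ be the set of $\preceq$-minimal agents $i$ with $b\not\sim_ib'$. The class $[p]_j$ determines which agents $i\preceq j$ belong to $\Min(p)$.

\begin{definition}[Blending]
A {\em blend} is a simulation $R$ from $B^2$ to $B$ with $R(b,b)=\{b\}$ for all $b$. Two blends $R,R'$ are {\em $i$-adjacent} if, for all $p$ and $j$,
\begin{equation}\label{eq_adj}
[R(p)]_j=[R'(p)]_j\quad\text{unless } i\in\Min(p)\text{ and }i\preceq j.
\end{equation}
The {\em blending condition} holds if there are blends $R_0,\dots,R_m$ and agents $i_1,\dots,i_m$ such that $R_0(b,b')=\{b\}$, $R_m(b,b')=\{b'\}$, and each $R_s$ is $i_s$-adjacent to $R_{s-1}$.
\end{definition}

Informally, the agents must be able to move from one solution to another in stages. In each stage one agent may revise its decision, and only the agents that see everything it sees may react. Since a blend can be repeated, we take $m\ge1$.

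\subsection{Equivalent formulations of blending}

\begin{theorem}\label{thm_main}
For every fixed architecture and fusion rule, the following are equivalent.
\begin{enumerate}
\item[(a)] The blending condition holds.
\item[(b)] There is a finite set of patterns such that a frame is solvable iff none of them occurs in it.
\item[(c)] Solvability of instances is decidable in polynomial time.
\item[(d)] Solvability of instances is decidable.
\item[(e)] Finite-state solvability of instances is decidable.
\item[(f)] Every solvable instance is finite-state solvable.
\end{enumerate}
If they fail, then solvability is $\Pi^0_1$-complete, and no decidable set contains all the finite-state solvable instances and no unsolvable one.
\end{theorem}

The proof occupies Sections~\ref{sec_pos} and~\ref{sec_neg}. Condition (a) mentions the alphabets only through the information order. So the other five conditions also depend only on that order and on $F$.

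\subsection{Testing the condition}

\begin{theorem}
Given $B$ and the information order, blending can be tested in polynomial time. Given the table of $F$ and the information order, deciding whether the conditions of Theorem~\ref{thm_main} hold is in NP.
\end{theorem}
\begin{proof}
For a blend $R$, let $\Phi_i(R)$ be the union of all blends $R'$ with $[R'(p)]_j\subseteq[R(p)]_j$ for all $p,j$ not excepted in~(\ref{eq_adj}). This is a blend containing $R$, so it is $i$-adjacent to $R$. It is monotone in $R$. To compute it, start from all pairs $(p,c)$ allowed by the labels, the diagonal requirement and these inclusions. Then repeatedly delete a pair $(p,c)$ if, for some $j$ and $p'\sim_jp$, no remaining pair $(p',c')$ has $c'\sim_jc$.

Apply the $\Phi_i$ until nothing changes. After at most $|B|^3$ enlargements we reach their least common fixed point $R^*$ above $R$, which is joined to $R$ by adjacencies. If $R,R'$ are $i$-adjacent, then $R'\subseteq\Phi_i(R)$ and $R\subseteq\Phi_i(R')$, so $R^*=(R')^*$. Thus blending holds iff the two projections $B^2\to B$ lead to the same fixed point.

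For the second claim, guess a subframe of the decision frame and a homomorphism to it, and run the test on that subframe. A successful test implies (b), because Section~\ref{sec_pos} does not use the minimality of $B$.
\end{proof}

\subsection{Comparison of architectures}

\begin{corollary}\label{cor}
Let the alphabets $\Sigma_i$ be distinct and nonempty.
\begin{enumerate}
\item Solvability is decidable for every fusion rule iff the information order is total.
\item For the exclusive-or of $n$ bits, solvability is decidable iff there is a greatest agent.
\item For the majority of three bits, solvability is decidable iff there is a greatest or a least agent.
\end{enumerate}
\end{corollary}
\begin{proof}
Identify good with $1$. Observe that (b) fails if there are arbitrarily large finite unsolvable frames whose proper subframes are all solvable.

(1) Let $1\prec\cdots\prec n$. Put $R_s(b,b')=\{b'\}$ if $b\not\sim_sb'$, and $R_s(b,b')=\{b\}$ otherwise or if $s=0$. These blends satisfy the condition with $i_s=s$. If instead $i,i'$ are incomparable, use the rule $d_i\oplus d_{i'}$. Take the frame generated by a long cycle of alternating $i$-edges and $i'$-edges with exactly one good world. It is unsolvable by parity, and its proper subframes are solvable.

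(2) A greatest agent can decide alone, so the only obstruction is a good and a bad world that it confuses. Otherwise, take a good and a bad world that all agents confuse. This frame is unsolvable. Assigning all odd tuples to the good world and all even tuples to the bad one is a simulation to the decision frame. By Lemma~\ref{lem_pat}, every pattern occurring in this frame is solvable, so (b) fails.

(3) A greatest agent can decide alone if the others always vote $0$ and $1$. If agent 1 is least, it chooses between conjunction and disjunction separately on each of its classes. Conjunction fails iff some bad world has good neighbors for both agents 2 and 3, and disjunction fails in the dual case. Joining the centers of these two stars by a 1-edge gives the only pattern needed in (b).

In the remaining cases we may assume that the only possible comparability is $1\prec2$. A frame for that order is also a frame for the order with no comparabilities, so we treat $1\prec2$. Take a path $w_0,\dots,w_{2k+1}$, with even worlds good, odd worlds bad, and edge labels $2,3,1,3,1,\dots,3,2$. The first edge forces agent 3 to vote $0$ at $w_1$, and hence at $w_2$. Then agent 1 votes $1$ at $w_2$ and $w_3$, so agent 3 votes $0$ at $w_3$ and $w_4$, and so on up to $w_{2k}$. But the last edge forces agent 3 to vote $1$ at $w_{2k}$.

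Without $w_{2k+1}$ there is a solution: use $(1,0,1)$ at $w_0$, $(1,1,0)$ at the other good worlds, and $(1,0,0)$ at the bad ones. The same holds without $w_0$, by symmetry. Deleting any other world leaves two unrelated solvable parts.
\end{proof}

In particular, exclusive-or is undecidable for the alphabets $\{a\},\{b\}$. It is also undecidable for $\{a,b\},\{b,c\},\{a,c\}$, although these three projections determine every word over $\{a,b,c\}$.

\section{Decidability and finite-state observers}\label{sec_pos}

In this section blending holds, and we fix $R_0,\dots,R_m$ and $i_1,\dots,i_m$. We show first that patterns detect unsolvability, and then that finitely many patterns suffice.

\subsection{From simulations to solutions}

\begin{lemma}\label{lem_round}
A finite frame $A$ with a simulation to $B$ is solvable.
\end{lemma}
\begin{proof}
Let $X$ be a simulation from $A$ to $B$. An {\em operation on $X$} of arity $r$ assigns to each $w\in A$ and $b_1,\dots,b_r\in X(w)$ a nonempty set $S(w,b_1,\dots,b_r)\subseteq X(w)$. We require, for each $j$, that $[S(w,b_1,\dots,b_r)]_j$ depend only on the $j$-classes of $w,b_1,\dots,b_r$. We apply operations to sets by taking unions. A composition of operations is then an operation.

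Call $X$ {\em flexible} if it has binary operations $H_0,\dots,H_m$ with $H_0(w,b,b')=\{b\}$, $H_m(w,b,b')=\{b'\}$, and
\begin{equation}\label{eq_flex}
[H_s(w,b,b')]_j=[H_{s-1}(w,b,b')]_j\quad\text{unless }b\not\sim_{i_s}b'\text{ and }i_s\preceq j.
\end{equation}
The largest simulation $X$ is flexible, with $H_s(w,b,b')=R_s(b,b')$. Indeed, $w\mapsto R_s(X(w),X(w))$ is a simulation and so is contained in $X$. Now let $X$ be a flexible simulation with $\sum_w|X(w)|$ least. We suppose that $X$ is not single-valued and construct a smaller one.

The {\em support} of a unary operation $S$ is the set of $j$ such that $c\not\sim_jb$ for some $w,b$ and $c\in S(w,b)$. It is upward closed, and it is empty only for the identity. The operation $(w,b)\mapsto X(w)$ has nonempty support. Choose $S$ whose support is nonempty and minimal under inclusion.

We claim that this support has a least element. Put $S_s(w,b)=H_s(w,b,S(w,b))$. Then $S_0$ is the identity and $S_m=S$. Take the first $s$ for which $S_s$ is not the identity, and let $i=i_s$. For $b'\in S(w,b)$ we have $H_{s-1}(w,b,b')=\{b\}$. By~(\ref{eq_flex}), the support of $S_s$ is contained in $\{j:j\succeq i\}$, and $i$ lies in the support of $S$. By minimality, the support of $S$ is exactly $\{j:j\succeq i\}$.

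Choose $w_0,b_0$ and $c\in S(w_0,b_0)$ with $c\not\sim_ib_0$. Call $(w,b)$ {\em discarded} if $w\sim_iw_0$ and $b\sim_ib_0$. Define
$$S'(w,b)=\begin{cases}S(w,b)\cap[c]_i&\text{if $(w,b)$ is discarded,}\\ \{b\}&\text{otherwise.}\end{cases}$$
The first set is nonempty, since $[S(w,b)]_i=[S(w_0,b_0)]_i$. We check that $S'$ is an operation.
\begin{itemize}
\item If $j\not\succeq i$, then $[S'(w,b)]_j=\{[b]_j\}$, because $j$ is outside the support of $S$.
\item If $j\succeq i$, then $[w]_j$ and $[b]_j$ determine whether $(w,b)$ is discarded. If it is, $[S'(w,b)]_j$ consists of the members of $[S(w,b)]_j$ contained in $[c]_i$.
\end{itemize}
Hence $X'(w)=S'(w,X(w))$ is a simulation. It consists of the pairs that are not discarded, and $S'$ is the identity on it. The operations $S'(w,H_s(w,b,b'))$, restricted to $X'$, have the required first and last members. They satisfy~(\ref{eq_flex}) because $S'$ is an operation. So $X'$ is flexible and smaller than $X$, a contradiction.
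\end{proof}

\subsection{Finitely many patterns suffice}

A poorly informed agent may confuse all the nodes of a pattern, so a large pattern need not have distant nodes when viewed as a frame. It does have them once a few classes are set aside. Each class of a pattern is a subtree. We say that some classes {\em cover} a path if each edge of the path lies inside one of them.

\begin{lemma}\label{lem_far}
For every $M$ there is an $N$ with the following property. For any set $W$ of at least $N$ nodes of a pattern, there are $M$ nodes in $W$ and a set $Z$ of at most $n$ classes such that no path between two of these nodes is covered by at most $m$ classes outside $Z$.
\end{lemma}
\begin{proof}
Consider the smallest subtree containing $W$. If it has a node $v$ of degree at least $M$, take nodes of $W$ in $M$ different branches at $v$, and let $Z$ consist of the classes of $v$.

Otherwise, put $\ell=(2m+2)M$. For large $N$, the subtree has a path with at least $3\ell^n$ nodes that belong to $W$ or have degree at least three. Cut this path into $\ell^n$ edge-disjoint segments, each with such a node in its interior. That node is the closest point of the path to some node of $W$.

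Divide the path into $\ell$ pieces with equally many segments. If some piece uses fewer edge labels than the whole, pass to that piece and repeat. This happens at most $n-1$ times. We obtain a subpath $I$ divided into $\ell$ pieces, each of which uses all the labels of $I$.

Let $Z$ consist of the classes containing $I$. If a $j$-class contains a whole piece, then all labels of $I$ are $\succeq j$, and the class belongs to $Z$. Thus a class outside $Z$ has edges in at most two pieces. Choose a node of $W$ attached to every $(2m+2)$-th piece. The path between two chosen nodes contains at least $2m+1$ whole pieces.
\end{proof}

\begin{lemma}\label{lem_small}
There is an $N$ such that every unsolvable pattern has an unsolvable subframe with fewer than $N$ worlds.
\end{lemma}
\begin{proof}
Take $N$ from Lemma~\ref{lem_far} with $M=(|B|+1)^n+1$. Suppose that a minimal unsolvable subframe $W$ has at least $N$ worlds. For each of the $M$ selected nodes $w$, choose a homomorphism $W-\{w\}\to B$. For each class in $Z$, record the class of $B$ to which it is sent, or that it does not meet $W-\{w\}$. Two nodes $w,w'$ have the same record. Denote their homomorphisms by
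$$g:W-\{w'\}\to B,\qquad h:W-\{w\}\to B.$$
We will use $g$ near $w$, use $h$ near $w'$, and blend them in between.

Call a class of $W$ {\em settled} if $g$ and $h$ are each defined somewhere on it and send it to the same class. Call it {\em open} otherwise. The classes of $Z$ that meet $W$ give settled classes. The {\em depth} of an open class $C$ is the least $k$ for which there are open classes $C_0,\dots,C_k=C$, with $w\in C_0$ and consecutive classes intersecting. If there is no such $k\le m$, the depth is $m$. The open classes of $w$ have depth $0$. Those of $w'$ have depth $m$, since a chain reaching $w'$ covers the path from $w$ to $w'$. The depths of the open classes of any world differ by at most one.

For $v\ne w,w'$, let $p(v)=(g(v),h(v))$. Then $[v]_i$ is open for every $i\in\Min(p(v))$. Define $s(v)$ as follows.
\begin{itemize}
\item If all open classes of $v$ have depth $s$, put $s(v)=s$. If $v$ has none, put $s(v)=0$.
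\item If depths $s-1$ and $s$ both occur, put $s(v)=s$ when $[v]_{i_s}$ is open of depth $s$, and $s(v)=s-1$ otherwise.
\end{itemize}
Set $X(v)=R_{s(v)}(p(v))$, $X(w)=\{g(w)\}$ and $X(w')=\{h(w')\}$. We show that $[X(v)]_j$ is constant on each $j$-class $C$.

If $C$ is settled, this follows because $b\sim_jb'$ implies $[R_s(b,b')]_j=[R_s(b,b)]_j=\{[b]_j\}$. If $C$ is open, consider the open classes that contain $C$ and belong to agents $i\preceq j$. There are two cases.
\begin{itemize}
\item They all have the same depth $s$. For $v\in C-\{w,w'\}$ we claim that $[X(v)]_j=[R_s(p(v))]_j$. If $s(v)=s-1$, then $[v]_{i_s}$ is settled or $i_s\not\preceq j$. If $s(v)=s+1$, then $i_{s+1}\not\preceq j$. In either case~(\ref{eq_adj}) gives the claim. The right side is independent of $v$, since $R_s$ is a simulation. If $w\in C$, then $s=0$ and this value is $\{[g(w)]_j\}$. If $w'\in C$, then $s=m$ and it is $\{[h(w')]_j\}$. The two cannot both lie in $C$.
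\item They have depths $s-1$ and $s$. Then $w,w'\notin C$, and $s(v)\in\{s-1,s\}$ throughout $C$. If $i_s\preceq j$, then $s(v)$ is constant on $C$. Otherwise both values give the same $j$-classes, by~(\ref{eq_adj}).
\end{itemize}
So $X$ is a simulation. By Lemma~\ref{lem_round}, $W$ is solvable, a contradiction.
\end{proof}

\begin{theorem}\label{thm_ab}
Condition (a) implies condition (b).
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem_pat} and~\ref{lem_round}, an unsolvable pattern occurs in every finite unsolvable frame. Choose one such pattern for each isomorphism type of unsolvable frame with fewer than $N$ worlds. None of the chosen patterns occurs in a solvable frame.

If $A$ is unsolvable, then by compactness some unsolvable pattern occurs in $A$. By Lemma~\ref{lem_small}, some unsolvable frame with fewer than $N$ worlds maps to $A$. The pattern chosen for that frame occurs in $A$.
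\end{proof}

\subsection{The algorithm and the observers}

\begin{theorem}\label{thm_bc}
Condition (b) implies conditions (c) and (f).
\end{theorem}
\begin{proof}
For a rooted pattern $T$, let $L_T$ be the set of words at which $T$ occurs. If the root is good and is joined to subtrees $T_1,\dots,T_r$ by edges $j_1,\dots,j_r$, then
$$L_T=K\cap\bigcap_{t=1}^rP_{j_t}^{-1}(P_{j_t}(L_{T_t})).$$
For a bad root, replace $K$ by $L-K$. If the product of the two input DFAs has $q$ states, this gives an NFA for $L_T$ with at most $q^{|T|}$ states. A fixed number of emptiness tests proves (c).

For (f), consider all rooted subtrees of the forbidden patterns. Let $\theta_i(w)$ be the set of those that occur at some world of $[w]_i$. The {\em type} of $w$ is its label together with $\theta_1(w),\dots,\theta_n(w)$. Let $A^*$ be the finite frame of all types of worlds of solvable frames. Two types are $\sim_j$-related if they agree on $\theta_i$ for all $i\preceq j$.

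We claim that if one of these rooted subtrees occurs in $A^*$ at the type of a world $w$ of a solvable frame, then it occurs at $w$. We use induction on its size. A child subtree $T'$ attached by a $j$-edge occurs at the type of some $w'$ with $\theta_j(w')=\theta_j(w)$. By induction it occurs at $w'$. So $T'\in\theta_j(w)$, and $T'$ occurs at a world of $[w]_j$, as required.

Thus no forbidden pattern occurs in $A^*$, and $A^*$ is solvable. A solution gives each agent $j$ a table from $(\theta_i)_{i\preceq j}$ to $D_j$, and these tables solve every solvable frame. On an instance, $T\in\theta_i(\rho)$ iff $P_i(\rho)\in P_i(L_T)$. For $i\preceq j$, this is a regular property of $P_j(\rho)$.
\end{proof}

The tables do not depend on the instance. As with OCT, each agent answers a fixed list of questions about what it considers possible and looks up its decision.

\section{Undecidability}\label{sec_neg}

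We first build a frame from a counter machine. We then encode this frame by words over the given architecture.

\subsection{A frame for a counter machine}

Let $\mathcal M$ be a deterministic two-counter machine started with empty counters. Its initial, accepting and rejecting states are distinct, and the last two have no moves. Acceptance is $\Sigma^0_1$-complete, and no decidable set separates the accepting machines from the rejecting ones, since these machines simulate Turing machines~\cite{Minsky}. Add a third counter that counts steps.

Give each state $q$ its own prime $p_q>5$, and let $Q=(30\prod_qp_q)^2$. A {\em code} of the configuration $(q,c_1,c_2,c_3)$ is a positive integer $\lambda p_q2^{c_1}3^{c_2}5^{c_3}$ with $\lambda$ coprime to $Q$. Form a graph on the codes and two further vertices $\bot,\top$. It has an edge from each code to the code of the next configuration with the same $\lambda$. It also has edges from $\bot$ to all codes of the initial configuration, and from all accepting codes to $\top$.

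The residue of $x$ modulo $Q$ determines whether $x$ is a code, whether it is initial or accepting, and the ratio $y/x$ on an edge from $x$ to a code $y$. Let $U$ be the undirected component of $\bot$. If $\mathcal M$ does not accept, then $\top\notin U$, by determinism. If $\mathcal M$ rejects, then $U-\{\bot\}$ consists of the codes of the configurations leading to its final configuration. The step counter ensures that there are finitely many such configurations. So in this case $U-\{\bot\}$ is a finite union of residue classes.

Define a frame $G$ whose worlds are the triples $(p,e,k)$, where $p=(b,b')\in B^2$, $e$ is an edge, and $0\le k\le n$. The label is that of $p$. The {\em stamp} $z_i$ is the target of $e$ if $i\le k$, and its source otherwise. With $J=\{i\in\Min(p):i\preceq j\}$, the {\em message} of agent $j$ is
$$\mu_j=\begin{cases}
([b]_j,[b]_j,\emptyset)&\text{if $z_i=\bot$ for all $i\in J$,}\\
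([b']_j,[b']_j,\emptyset)&\text{if $z_i=\top$ for all $i\in J$,}\\
([b]_j,[b']_j,(z_i)_{i\in J})&\text{otherwise.}
\end{cases}$$
If $J$ is empty, the first two cases agree. Worlds are $\sim_j$-related if they have the same $\mu_j$. This defines a frame, because $\mu_j$ determines $\mu_i$ for $i\preceq j$.

The $n$ messages together determine the label. If they mention no code, they describe a diagonal pair with that label. If they mention a non-accepting code, then $e$ does not end at $\top$, and their first components determine $b$. If they mention an accepting code, then $e$ does not start at $\bot$, and their second components determine $b'$.

\begin{lemma}\label{lem_G}
\begin{enumerate}
\item If $\mathcal M$ does not accept, sending $((b,b'),e,k)$ to $b$ when $e$ lies in $U$, and to $b'$ otherwise, is a homomorphism $G\to B$.
\item Let $G_0$ be the finite subframe on the edges of a directed path from $\bot$ to $\top$. If $G_0$ is solvable, then blending holds.
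\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $\mu_j$ contains a stamp, that stamp tells whether $e$ lies in $U$. If it contains none, its repeated class is the $j$-class of the image.

(2) Take a homomorphism $G_0\to B$. For fixed $e,k$ it gives a homomorphism $R_{e,k}:B^2\to B$. The messages of diagonal pairs do not depend on $e,k$, so all $R_{e,k}$ induce the same endomorphism of $B$ on the diagonal. This is an automorphism. After composing with its inverse, all $R_{e,k}$ are blends.

When all stamps are $\bot$, the pairs $(b,b')$ and $(b,b)$ have the same messages. So the first blend is the first projection, and likewise the last is the second projection. Passing from $k-1$ to $k$ changes $\mu_j$ only if $k\in\Min(p)$ and $k\preceq j$, so these two blends are $k$-adjacent. Finally, $R_{e,n}=R_{e',0}$ for consecutive edges $e,e'$.
\end{proof}

The {\em tag} of an agent is its message with every code replaced by a placeholder. There are finitely many tags. Agent $i$ is {\em clocked} if $i\in\Min(p)$ and $z_i$ is a code, and its tag tells whether this is so. Knowing $\mu_j$ is equivalent to knowing, for each $i\preceq j$, the tag of $i$ and, if $i$ is clocked, its stamp. The clocked agents of a world are pairwise incomparable.

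\subsection{Private signals over shared events}

We must deliver information to agent $i$ in such a way that agents $j\not\succeq i$ cannot use it. This needs care, since those agents together may see everything that $i$ sees.

Call agent $i$ {\em unary} if $|\Sigma_i|=1$. Each non-unary agent has one {\em tag signal} for each of its tags, and two {\em clock signals}, tick and tock. For distinct letters $a,a'$ and $k\ge1$, the {\em mark} with number $k$ is $aa(a'a)^ka'a'$, and its {\em blank} is $a^{k+2}(a')^{k+2}$.

Let $\sigma$ be a signal of an agent $i$ with $\Sigma_i=\{a_1,\dots,a_r\}$, and put $a_{r+1}=a_1$. The word $\sigma^{\on}$ consists of an opening mark on $a_1,a_2$, then one mark on $a_t,a_{t+1}$ for each $t=1,\dots,r$, then padding. All marks of all signals have different numbers. The padding consists of powers $a^k$ with $k\ge2$, and brings the count of each letter of $\bigcup_j\Sigma_j$ to one large constant $C$. The {\em dummy} $\sigma^{a_t}$ is obtained by replacing the $t$-th mark after the opening mark by its blank. We call $\sigma^{\on}$ and its dummies the {\em atoms} of $\sigma$. They have two properties.

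\begin{itemize}
\item {\em Hiding.} The words $\sigma^{\on}$ and $\sigma^a$ become equal when $a$ is erased.
\item {\em Reading.} Consider a concatenation of atoms, possibly with some letters erased, and of powers $a^k$ with $k\ge2$. Its $P_i$-projection determines the sequence of on-atoms of those signals of $i$ whose atoms have lost no letter of $\Sigma_i$.
\end{itemize}
For reading, note that a projected mark is either intact, or empty, or a power of length at least two. So the letters that differ from both neighbors come in maximal groups of length $2k$, one for each intact mark with number $k$. Agent $i$ recovers these numbers, splits them at its opening marks, and checks which atoms are complete.

A {\em slot} for $\sigma$ of length $\ell$ is a place for a sequence of $\ell$ atoms of $\sigma$. A {\em switch} for the slot is a word of length $\ell$ over $\Sigma_i\cup\{*\}$ that contains $*$. A {\em setting} $s\in\Sigma_i\cup\{\on\}$ of the switch fills the slot by replacing each letter $a$ by $\sigma^a$ and each $*$ by $\sigma^s$.

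\begin{lemma}\label{lem_HJ}
Given a finite list of signals and a number $\kappa$, one can choose a slot length for each entry with the following property. For every $\kappa$-coloring of the ways to fill all the slots, there are switches such that changing one setting from a letter to another letter never changes the color, whatever the other settings are.
\end{lemma}
\begin{proof}
The Hales--Jewett theorem~\cite{HJ} states that, given a finite alphabet and a number of colors, there is a length $\ell$ such that every coloring of the words of length $\ell$ admits a word containing $*$ whose substitution instances all have the same color.

Choose the lengths from first to last. Let $c_t$ be the number of ways to choose arbitrary fillings for the slots before $t$ and settings for the slots after $t$. It depends on no later length. Give slot $t$ a Hales--Jewett length for $\kappa^{c_t}$ colors.

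Choose the switches from last to first. At slot $t$, color each filling by dummies with the list of the $c_t$ colors it produces in these contexts, and apply the theorem.
\end{proof}

\subsection{Encoding the frame by regular languages}

For a world $(p,e,k)$, let $x,y$ be the source and target of $e$ if both are codes. Otherwise let $x=y$ be its one code. Each clocked agent holds $x$ or $y$ as its stamp. The {\em scheme} of the world consists of $p$, $k$, the kind of edge, and $x\bmod Q$. It determines the label, the tags, which clocked agents hold which number, and positive integers $\alpha,\beta$ with $\beta y=\alpha x$. A letter is {\em active} if it is the letter of a clocked unary agent.

An {\em encoding} of the world is a sequence of {\em cells} followed by a suffix. Each cell has increments $(\xi,\eta)\in\{0,1\}^2$. These sum to $(x,y)$, and on every initial sequence of cells
\begin{equation}\label{eq_bal}
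\Big|\beta\sum\eta-\alpha\sum\xi\Big|\le\alpha+\beta.
\end{equation}
A clocked agent {\em advances} in a cell if the number it holds is incremented there. A cell is a head followed by a tail. We impose the following rules, taking all products in the order of the agents' indices.
\begin{enumerate}
\item A head is the product of the words $a^C$ over the advancing unary agents $\{a\}$. If $\xi=\eta=1$, it may instead be one atom of a tag signal.
\item A tail is a sequence of atoms of clock signals, with the active letters erased. The on-atoms of a non-unary agent in this sequence spell a word of $\text{tick}^+\text{tock}^+$ if that agent advances. Otherwise it has none.
\item For each non-unary agent, at least one on-atom of its own tag occurs among the heads, and no on-atom of its other tags does.
\item The suffix is the product of the words $a^c$ over the unary agents $\{a\}$, where $c\in\{2,\dots,C-1\}$ identifies the agent's tag.
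\end{enumerate}
The encodings of all worlds of one scheme form an effectively regular language. An NFA guesses the cells and tracks the bounded difference in~(\ref{eq_bal}), the sum of the $\xi$ modulo $Q$, and the tags seen. Let $L$ consist of all encodings, and let $K$ consist of the encodings of good worlds.

\begin{lemma}\label{lem_read}
If $\rho$ encodes a world, then $P_j(\rho)$ determines its message $\mu_j$. Consequently the encodings of bad worlds form $L-K$. The instance is solvable if $\mathcal M$ does not accept, and it is finite-state solvable if $\mathcal M$ rejects.
\end{lemma}
\begin{proof}
A unary agent obtains its tag as its letter count modulo $C$. If it is clocked, its letter occurs $C$ times in each cell where it advances and in no other cell. So the quotient by $C$ is its stamp.

A non-unary agent reads its tag from the heads. If it is clocked, none of its letters is active, since clocked agents are incomparable. It can therefore read its clock signals, and its stamp is the number of blocks $\text{tick}^+\text{tock}^+$. Agent $j$ can do all this for each $i\preceq j$, which gives $\mu_j$. As the messages determine the label, no word encodes both a good and a bad world.

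If $\mathcal M$ does not accept, Lemma~\ref{lem_G}(1) now gives a homomorphism $L\to B$. If $\mathcal M$ rejects, membership of a code in $U$ is a congruence condition, so the fibers of this homomorphism are regular. The observations on which agent $j$ must issue a given decision then form a projection of a union of fibers, which is regular. Outside $P_j(L)$ it uses a fixed decision.
\end{proof}

\begin{lemma}\label{lem_hide}
If $\mathcal M$ accepts and the instance is solvable, then blending holds.
\end{lemma}
\begin{proof}
Let $f_1,\dots,f_n$ be a solution, and let $G_0$ be the subframe of a path $\bot,x_0,\dots,x_r,\top$. By Lemma~\ref{lem_G}(2), it suffices to solve $G_0$. Multiplying all codes by a positive $\lambda\equiv1\pmod Q$ gives an isomorphic subframe with the same schemes. We use this freedom to make room for the tag signals.

Put $\kappa=(\prod_j|D_j|)^{|G_0|}$. Apply Lemma~\ref{lem_HJ} to the list of all tag signals with $\kappa$ colors. Let $\ell$ be the total length of these {\em tag slots}, and let $\nu$ be the number of ways to fill them. Now choose $\lambda>\ell$ with $\lambda\equiv1\pmod Q$, and scale $G_0$ by $\lambda$.

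Let $E$ be a common multiple of $x_0,\dots,x_r$. All our encodings have $\lambda E$ cells, numbered from $1$. The number $\lambda x_t$ is incremented in the cells whose index is divisible by $E/x_t$. This gives the correct totals. It also gives~(\ref{eq_bal}), since the count after $c$ cells is $\lfloor cx_t/E\rfloor$.

In cells $E,2E,\dots,\ell E$ every number is incremented. Their heads hold the $\ell$ atoms of the tag slots, and all other heads are of the first kind in rule~1. Each tail has a tick slot followed by a tock slot for every non-unary agent. Choose the lengths of all these {\em clock slots} by Lemma~\ref{lem_HJ} with $\kappa^\nu$ colors.

For $w\in G_0$, a filling $u$ of the tag slots and a filling $v$ of the clock slots, let $\rho(w,u,v)$ be the resulting word. The world $w$ supplies the other heads, the erasures and the suffix. This word need not lie in $L$, but the $f_j$ are total. Designate one letter setting of each signal as {\em off}, and make the following choices in order.
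\begin{itemize}
\item Color $v$ by the decisions $f_j(P_j(\rho(w,u,v)))$ for all $j,w,u$, and obtain clock switches. Let $v_w$ set a clock switch on if its agent advances in that cell for $w$, and off otherwise.
\item Color $u$ by the decisions $f_j(P_j(\rho(w,u,v_w)))$ for all $j,w$, and obtain tag switches. Let $u_w$ set the switches of the tags of $w$ on, and the others off.
\end{itemize}
Then $\rho_w=\rho(w,u_w,v_w)$ is an encoding of $w$. It remains to show that $w\sim_jw'$ implies $f_j(P_j(\rho_w))=f_j(P_j(\rho_{w'}))$.

Every agent $i\preceq j$ has the same tag in $w$ and $w'$, and the same stamp if it is clocked. In particular this holds for the unary agents whose letter $j$ sees. Hence
$$P_j(\rho(w,u_w,v_w))=P_j(\rho(w',u_w,v_w)).$$
Now change $v_w$ to $v_{w'}$, and then $u_w$ to $u_{w'}$, one switch at a time. Each switch that changes belongs to an agent $i\not\preceq j$. Pick $a\in\Sigma_i-\Sigma_j$. By hiding, the settings on and $a$ give agent $j$ the same observation. By the choice of switches, the settings $a$ and off give the same decision. So the decision of $j$ never changes, and the decisions on the words $\rho_w$ solve $G_0$.
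\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
By Theorems~\ref{thm_ab} and~\ref{thm_bc}, (a) implies (b), and (b) implies (c) and (f). Together these last two give (d) and (e).

Suppose that (a) fails. By Lemmas~\ref{lem_read} and~\ref{lem_hide}, our instance is solvable iff $\mathcal M$ does not accept, and it is finite-state solvable if $\mathcal M$ rejects. This proves $\Pi^0_1$-hardness and the inseparability statement. Thus (c), (d) and (e) fail, and so does (b).

Unsolvability is recursively enumerable by compactness, which gives $\Pi^0_1$-completeness. Finite-state solvability is also recursively enumerable, since given finite-state observers can be checked by a product construction. Hence (f) would imply (d), and (f) fails too.
\end{proof}

\section{Related Work}

Decidable fusion rules have mostly been found one at a time: conjunction~\cite{RW}, its combination with disjunction~\cite{YL}, bounded inference~\cite{KT}, and OCT~\cite{TR}. Observation with a prescribed Boolean combination of local decisions appears in~\cite{T05}. Yin's undecidability proof~\cite{Yin} concerns exclusive-or and uses private events for both agents, a shared event and hidden events. Corollary~\ref{cor} determines all architectures on which that rule is undecidable.

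Cuvelier and Morvan~\cite{CM} prove that the homomorphism problem from automatic structures to a fixed finite structure is decidable iff the target has finite duality, and that the same holds for regular homomorphisms. Their theorem ranges over all source structures. An architecture restricts the sources, and this changes the answer: majority has no finite duality, yet it is decidable when there is a least agent. Their hardness result also does not provide an encoding over prescribed alphabets.

Several of our ideas come from constraint satisfaction. Blending adapts the linked projections of Larose, Loten and Tardif~\cite{LLT} to a partial order of agents. Discarding values in Lemma~\ref{lem_round} is a form of their dismantling, and interpolation between two solutions is studied in~\cite{LLT,BBDL}. The frame $G$ follows the reduction from connectivity used in~\cite{LT,CM}. The frame of types is a version of the dual of a family of trees~\cite{NT}, and Lemma~\ref{lem_far} is a scattered-set argument of the kind used in~\cite{ADK}. What nesting requires in addition is the adjacency~(\ref{eq_adj}), the minimal-support argument, and interpolation across open classes only. The use of Ramsey theory against parties that each miss part of an input goes back to Chandra, Furst and Lipton~\cite{CFL}, and its Hales--Jewett form appears in~\cite{Tesson}.

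In distributed synthesis, information forks characterize the architectures for which the problem with unrestricted specifications is undecidable~\cite{FS}. Corollary~\ref{cor}(1) is the analogous statement here. Problems with no bound on the decision sets are of a different kind. These include joint observability~\cite{T04} and separation by recognizable relations~\cite{BFM}, and our theorem does not address them.

\section{Conclusions}

For a fixed finite fusion rule and fixed nonempty observed alphabets, decidability and the sufficiency of finite memory are the same property. OCT has both because its counterexamples are two stars, and every decidable case has a similar explanation by finitely many trees. The blending test recognizes these cases from the rule and the information order alone.

\end{document}
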